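\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,a4}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pd}{\varphi^\dagger}
\newcommand{\ph}{\widehat\varphi}
\newcommand{\Fh}{\widehat F}
\newcommand{\Ah}{\widehat A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cO}{\mathcal O}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}
\title{Minimax rates and adaptive Newton estimation for nonlinear instrumental variable models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} Nonparametric instrumental variable (IV) regression with an independent instrument and IV quantile regression lead to nonlinear integral equations whose kernels must be estimated. We determine the minimax rate of the mean integrated squared error in both models, under a H\"older source condition and for sufficiently smooth joint densities. The rate has two regimes, one governed by the inversion of the operator and one by its estimation. A data driven Gau\ss-Newton method attains it without logarithmic loss. The proof rests on an error bound for general operator equations which measures the noise in the operator and in its derivative in weak norms. This bound sharpens the leading term in the main theorem of Dunker (2021) and corrects the second term.

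\medskip
\noindent\textsl{MSC:} primary 62G08, secondary 62G20, 65J20\\
\textsl{Keywords and phrases:} instrumental variables, nonlinear inverse problems, minimax rates, adaptive estimation

\section{Introduction}

An instrument that is mean independent of the error term characterizes a regression function by a linear integral equation. Optimal rates for this problem were found by Hall and Horowitz (2005) and Chen and Reiss (2011). For adaptive methods see Chen et al.\ (2025) and Tan and Syrgkanis (2026). Full independence and quantile restrictions lead instead to a nonlinear ill-posed equation
\begin{equation}\label{eq:op}
F(\pd)=0,\qquad F:\X\to\Y,
\end{equation}
between Hilbert spaces, where the statistician has only an estimate $\Fh$ of $F$.

Dunker et al.\ (2014) applied the iteratively regularized Gau\ss-Newton method (IRGNM) of Bakushinskii (1992) to \eqref{eq:op}, and Centorrino et al.\ (2019) applied Landweber iteration. Both papers treat source conditions of order $\mu\le1/2$. Our starting point is Dunker (2021), who treats $\mu>1/2$ under a Lipschitz condition on the derivative. His Theorem 1 bounds the mean integrated squared error (MISE) by a multiple of
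\begin{equation}\label{eq:old}
\big(\Ex\|\Fh(\pd)\|^2\big)^{\frac{2\mu}{2\mu+1}}+\Ex\|\Fh'[\pd]-F'[\pd]\|^{2+2\mu},
\end{equation}
and his adaptive version loses a logarithm. To our knowledge these are the best rates stated so far for the model with full independence, and no matching lower bound is available.

This paper makes three contributions. First, we replace $\|\Fh(\pd)\|$ in \eqref{eq:old} by a weaker quantity, which is governed by the effective dimension of $F'[\pd]$. We also show by an example that the exponent $2+2\mu$ in \eqref{eq:old} is not valid, and we give a correct derivative term. Second, we prove that the minimax MISE in both IV models is of exact order
\begin{equation}\label{eq:rate}
\cR_n=n^{-\frac{2\mu}{2\mu+1+p}}+n^{-\frac{2r}{2r+d'}}.
\end{equation}
Here $r$ is the smoothness of the joint density, and $p$ and $d'$ are given in \eqref{eq:par}. For full independence with $\dim X\le\dim Z+1$, this is faster than the rate of Dunker (2021) by a power of $n$ for every $\mu>1/2$. Third, we attain \eqref{eq:rate} without knowledge of $\mu$ or $r$ and without a logarithmic factor. As in the earlier work, the source element has to be small. In the IV models we also assume a smooth initial guess and a compactly supported density with $r\ge\dim X+\dim Z+3$. We do not determine the rate for rougher densities.

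Rates of the form of the first term in \eqref{eq:rate} are known for nonlinear Tikhonov regularization with $\mu\le1$ and a priori tuning. See Horowitz and Lee (2007) for the quantile model and Rastogi et al.\ (2020) for known operators. Chen and Pouzo (2012) obtain optimal rates for sieve estimators under a different hypothesis, which compares the nonlinear criterion with its linearization. Bauer et al.\ (2009) analyze the IRGNM for known operators and adapt up to a logarithm. We use their induction over the Newton steps, together with perturbation estimates of the type found in Plato and Vainikko (1990) and Bakushinsky and Kokurin (2004). The effective dimension is borrowed from learning theory, see Caponnetto and De Vito (2007). Its empirical version was combined with the principle of Lepski\u\i\ (1990) by Blanchard et al.\ (2019).

Section 2 introduces the models and Section 3 the estimator. The results are stated in Section 4 and proved in the Appendix.

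\section{Nonparametric instrumental variable models}

We observe independent copies of $W=(Y,X,Z)\in\R\times\R^{d_X}\times\R^{d_Z}$, with $d_X,d_Z\ge1$ and $d=1+d_X+d_Z$. The density $f$ of $W$ is supported in $[-\frac12,\frac12]^d$, and $\X=L^2([-\frac12,\frac12]^{d_X})$. In both models a function $g$ supported in $[-\frac32,\frac32]^d$ defines an operator
\[
F_g(\varphi)=\int_{[-1/2,1/2]^{d_X}}\Gamma_g(\varphi(x),x)\,dx ,
\]
where $\Gamma_g(t,x)\in\Y$ is linear in $g$. The model is equivalent to \eqref{eq:op} with $F=F_k$ for a suitable kernel $k$.

\paragraph{Full independence (I)} Here $U=Y-\pd(X)$ is independent of $Z$. We take $\Y=L^2(\R^{1+d_Z})$ and
\[
\Gamma_g(t,x)(u,z)=g(u+t,x,z),\qquad k=f-f_{YX}f_Z .
\]
Independence leaves an additive constant free. Like Dunker (2021) we analyze this operator alone, and the source condition below selects the constant. The normalization $\Ex U=0$ is restored by adding the mean of $Y-\ph(X)$ over $n$ further observations to the estimator $\ph$. This increases the MISE by at most a constant factor plus $O(1/n)$.

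\paragraph{Quantile regression (Q)} Here $\Prob(Y\le\pd(X)\mid Z)=\tau$ for a given $\tau\in(0,1)$. We take $\Y=L^2(\R^{d_Z})$ and
\[
\Gamma_g(t,x)(z)=\int(1\{y\le t\}-\tau)\,g(y,x,z)\,dy,\qquad k=f .
\]

\section{Estimation}

\subsection{The estimator}

Let $\X$ and $\Y$ be separable Hilbert spaces, and let $\mathcal B\subset\X$ be the closed ball of radius $2R$ around an initial guess $\varphi_0$. Besides $\Fh$ we use an estimate $\Ah[\varphi]$ of $F'[\varphi]$, which may differ from $\Fh'[\varphi]$. Fix an integer $m\ge1$ and $q\in(0,1)$, and put
\[
\alpha_j=q^j,\qquad g_\alpha(\lambda)=\sum_{l=0}^{m-1}\frac{\alpha^l}{(\lambda+\alpha)^{l+1}} .
\]
The function $g_\alpha$ is the filter of $m$ times iterated Tikhonov regularization. Starting from $\ph_0=\varphi_0$, we set $A_j=\Ah[\ph_j]$ and
\begin{equation}\label{eq:it}
\ph_{j+1}=\varphi_0+g_{\alpha_j}(A_j^*A_j)A_j^*\big(A_j(\ph_j-\varphi_0)-\Fh(\ph_j)\big).
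\end{equation}
If an iterate leaves $\mathcal B$, it and all later iterates are replaced by $\varphi_0$. The choice $\Ah=\Fh'$ gives the method of Dunker (2021).

\subsection{Kernel estimates of the operators}\label{sec:kernel}

In the IV models we take $R=1$ and write the sample size as $4n$. Let $K\in C^\infty(\R^d)$ be supported in $[-1,1]^d$, with integral one and vanishing moments of orders $1,\dots,\bar r-1$. Put $K_h=h^{-d}K(\cdot/h)$. From $2n$ observations we form
\[
\widehat f_h=\frac1n\sum_{i=1}^nK_h(\cdot-W_i),\qquad
\widehat k_h=\begin{cases}\widehat f_h-\frac1n\sum_{i=1}^nK_h\big(\cdot-(Y_i,X_i,Z_{n+i})\big)&\text{in (I)},\\ \widehat f_h&\text{in (Q)}.\end{cases}
\]
The first half of the sample and the fixed bandwidth $h_0=n^{-1/(2d+4)}$ give estimates $\widehat f$ and $\widehat k$. The second half and a bandwidth $h$, to be chosen, give $\widetilde k$. We use
\[
\Fh=F_{\widehat k},\qquad \Ah=F'_{\widetilde k}.
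\]
Thus the operator is undersmoothed and nearly unbiased. Only its derivative is subject to a bias variance trade-off.

\section{Convergence Rates}

We first state the assumptions and the rates for a priori parameter choice. A lower bound and a comparison with earlier rates follow. The section ends with the adaptive estimator.

\subsection{Assumptions}

\subsubsection{Smoothness condition}

\begin{assumption}\label{ass}
$F$ and $\Fh$ are Fr\'echet differentiable on $\mathcal B$, and $\|\pd-\varphi_0\|\le R$. The operator $T=F'[\pd]$ satisfies $\|T\|\le L$ for some $L\ge1$. For some $\mu\in[\frac12,m]$,
\begin{equation}\label{eq:sc}
\varphi_0-\pd=(T^*T)^\mu\omega,\qquad\|\omega\|\le\rho .
\end{equation}
\end{assumption}

For the IV models we use the following classes. The norm of $C^r$ is the largest supremum norm of a partial derivative of order at most $r$.

\begin{definition}
Let $r\ge2$ be an integer and $\|\varphi_0\|_{C^r}\le B$. The class $\cP=\cP(r,\mu,B,\rho)$ consists of all pairs $(f,\pd)$ with $\|f\|_{C^r(\R^d)}\le B$ that satisfy \eqref{eq:op} and \eqref{eq:sc}. The subclass $\cP^{id}$ consists of those pairs for which $\pd$ is the only zero of $F$ in $\X$, up to additive constants in model (I).
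\end{definition}

The parameters in \eqref{eq:rate} are
\begin{equation}\label{eq:par}
p=\frac{d_*}{2s+d_*},\qquad
\begin{array}{c|ccc}
 & s & d_* & d'\\\hline
\text{(I)} & r-1 & \min(d_X,d_Z+1) & d_X\\
\text{(Q)} & r & \min(d_X,d_Z) & d_X+1
\end{array}
\end{equation}
We assume nothing further about the singular values or singular functions of $T$.

\subsubsection{Noise levels and nonlinearity restriction}

Let $\xi=\Fh(\pd)$, $\Delta=\Ah[\pd]-T$ and $\nu=\min(\mu,1)$. We measure the noise by
\[
\Phi(\alpha)=\frac{\|(T^*T+\alpha)^{-1/2}T^*\xi\|}{\sqrt\alpha}+\frac{\|\Delta^*\xi\|}{\alpha},\qquad
\vartheta=\|(TT^*)^{\nu-1/2}\Delta\|+\|\Delta\|^2 .
\]
Given $c_0>0$, let $\Omega(\alpha)$ be the event that for all $\varphi\in\mathcal B$
\begin{gather}
\max\big\{\|\Fh'[\varphi]-\Fh'[\pd]\|,\ \|\Ah[\varphi]-\Ah[\pd]\|\big\}\le L\|\varphi-\pd\|,\label{eq:Oa}\\
\|(\Ah[\varphi]-\Ah[\pd])^*\xi\|\le c_0\alpha\|\varphi-\pd\|,\label{eq:Ob}\\
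\|\Delta\|+\|\Fh'[\pd]-T\|\le c_0\sqrt\alpha,\qquad\Phi(\alpha)\le c_0\sqrt\alpha .\label{eq:Oc}
\end{gather}
Since $\Phi$ is nonincreasing, $\Omega(\alpha)\subset\Omega(\alpha')$ for $\alpha\le\alpha'$.

\subsection{Convergence rates with a priori parameter choice}

\begin{theorem}\label{thm:main}
There is $c_0\in(0,\frac12]$, depending only on $m,q,L,R$, with the following property. Let Assumption \ref{ass} hold with $\rho\le c_0$, and put
\[
\Psi(\alpha)=L^{2m}\rho\,(\alpha^\mu+\vartheta)+\Phi(\alpha).
\]
Then for every $j\ge0$, on $\Omega(\alpha_j)$,
\begin{equation}\label{eq:main}
\|\ph_{j+1}-\pd\|\le6m\Psi(\alpha_j)\le\frac{\sqrt{\alpha_{j+1}}}{2L}.
\end{equation}
Consequently,
\[
\Ex\|\ph_{j+1}-\pd\|^2\le36m^2\,\Ex\big[\Psi(\alpha_j)^2\,1_{\Omega(\alpha_j)}\big]+9R^2\,\Prob\big(\Omega(\alpha_j)^c\big).
\]
\end{theorem}

To see the gain over \eqref{eq:old}, define the effective dimension of an operator $A$ by $\cN_A(\alpha)=\operatorname{tr}[A^*A(A^*A+\alpha)^{-1}]$. Suppose that $\xi$ is independent of $\Delta$ and that $\Ex\langle\xi,v\rangle^2\le\|v\|^2/n$ for all $v$. Then
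\[
\Ex\,\Phi(\alpha)^2\le\frac{2}{n\alpha}\Big(\cN_T(\alpha)+\frac{\Ex\|\Delta\|_{HS}^2}{\alpha}\Big),
\]
however large $\Ex\|\xi\|^2$ may be. Here $\|\cdot\|_{HS}$ is the Hilbert-Schmidt norm.

If only $\|\xi\|$ and $\|\Delta\|$ are controlled, we obtain the corrected form of \eqref{eq:old}. Its shape is familiar from the deterministic theory. It needs finitely many moments instead of exponential inequalities.

\begin{corollary}\label{cor:strong}
In Theorem \ref{thm:main} let $\mu>\frac12$ and $\Ah=\Fh'$, and let \eqref{eq:Oa} hold almost surely. Put $\ell=4\mu/(2\mu-1)$. Suppose that $\Ex\|\xi\|^\ell\le\delta_n^\ell$ and $\Ex\|\Delta\|^\ell\le\eta_n^\ell$ for positive null sequences $\delta_n$ and $\eta_n$. If $\alpha_j\asymp\delta_n^{2/(2\mu+1)}+\eta_n^{1/\mu}$, then
\[
\Ex\|\ph_{j+1}-\pd\|^2=O\big(\delta_n^{4\mu/(2\mu+1)}+\eta_n^2\big).
\]
\end{corollary}

The full strength of Theorem \ref{thm:main} is used in the IV models.

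\begin{corollary}\label{cor:iv}
Consider model (I) or (Q) with the estimates of Section \ref{sec:kernel}. Let $d+2\le r\le\bar r$ and $\frac12<\mu\le m$, and put
\[
h_*=n^{-1/(2r+d')},\qquad\alpha_*=n^{-1/(2\mu+1+p)}.
\]
Choose $h=h_*$ and $j$ with $\alpha_*\le\alpha_j<\alpha_*/q$. There is $\rho_0>0$, independent of $n$, such that for $\rho\le\rho_0$
\[
\sup_{\cP}\Ex\|\ph_{j+1}-\pd\|^2=O(\cR_n).
\]
\end{corollary}

\subsection{Lower bound}

No estimator does better, even if the solution is known to be globally identified.

\begin{theorem}\label{thm:low}
Consider model (I) or (Q) with $\varphi_0=0$, $r\ge2$, $\mu\ge\frac12$ and any $\rho>0$. There is $B_0$, depending only on $r$, $\tau$ and the dimensions, such that for $B\ge B_0$
\[
\liminf_{n\to\infty}\ \cR_n^{-1}\inf_{\ph}\sup_{\cP^{id}}\Ex\|\ph-\pd\|^2>0 .
\]
The infimum is over all estimators based on $4n$ observations.
\end{theorem}

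In model (I) we have $T1=0$, so \eqref{eq:sc} gives $\int\pd=0$. Hence $\pd$ is an orthogonal projection of the function normalized by $\Ex U=0$, and the lower bound holds for that function too.

The two terms of $\cR_n$ are equal at $\mu=(1+p)r/d'$. Beyond this value a stronger source condition no longer helps, because the singular functions of $T$ have to be estimated.

\subsection{Comparison to earlier rates}

In model (I), the bound in Corollary 1 of Dunker (2021) is at least of order
\begin{equation}\label{eq:oldrate}
n^{-\frac{2r}{2r+d_Z+1}\cdot\frac{2\mu}{2\mu+1}}
\end{equation}
for every bandwidth. Since $p\le(d_Z+1)/(2r)$, the first term of $\cR_n$ is always smaller than \eqref{eq:oldrate} by a power of $n$. So is the second term if $d_X\le d_Z+1$. For $d_X=d_Z=1$ and $r=5$ the rates are as follows.
\[
\begin{array}{l|ccc}
 &\mu=1&\mu=2&\mu=6\\\hline
\text{rate \eqref{eq:oldrate}}& n^{-5/9}& n^{-2/3}& n^{-10/13}\\
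\text{minimax rate }\cR_n& n^{-9/14}& n^{-18/23}& n^{-10/11}
\end{array}
\]
If $d_X>d_Z+1$ and $\mu$ is large, Theorem \ref{thm:low} shows that \eqref{eq:oldrate} cannot be attained uniformly.

In model (Q), Dunker (2021) imposes smoothness on $\int_{-\infty}^yf(y',x,z)\,dy'$. This function is bounded in $C^{r+1}$ for the densities in our proof of Theorem \ref{thm:low}, so such an assumption does not change the minimax rate. The rate $n^{-(2\beta-1)/(2\beta+a)}$ of Horowitz and Lee (2007) corresponds to the first term of $\cR_n$ with $p=1/a$ and $\mu=(\beta-\frac12)/a$. For $r\ge d+2$ the second regime lies outside their range $\mu\le1$.

The next example explains why Corollary \ref{cor:strong} contains $\eta_n^2$ instead of $\eta_n^{2+2\mu}$.

\begin{example}
Let $\X=\Y$ have an orthonormal basis $(b_i)$. Put $Tb_i=b_i/i$, $\varphi_0=0$, $\pd=\rho b_1$ and $F(\varphi)=T(\varphi-\pd)$. The solution is unique and \eqref{eq:sc} holds for every $\mu$. Let $\beta$ be uniform on $\{1,2\}$. For $n\ge2$ put $\widehat Tb_n=\beta b_1/n$, $\widehat Tb_i=Tb_i$ for $i\ne n$, and
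\[
\Fh(\varphi)=\widehat T(\varphi-\pd)+\beta e^{-n}b_1 .
\]
The operators are affine and both noise levels are uniform on two points. So the Lipschitz and concentration assumptions of Dunker (2021) hold, and \eqref{eq:old} is of order $n^{-2-2\mu}$. However, with $\Ah=\Fh'$ all iterates lie in the range of $\widehat T^*$, whatever the regularization parameters. They are therefore orthogonal to $z=b_n-\beta b_1/n\in\ker\widehat T$, and
\[
\|\ph_j-\pd\|^2\ge\frac{\langle\pd,z\rangle^2}{\|z\|^2}\ge\frac{\rho^2}{2n^2}\qquad\text{for all }j .
\]
The exponent $2+2\mu$ comes from the inequality $\|(A^*A)^\mu-(B^*B)^\mu\|\le c\|A-B\|\,\big|\|A\|-\|B\|\big|^\mu$ in the appendix of that paper. It fails whenever $\|A\|=\|B\|$ and $A^*A\ne B^*B$.
\end{example}

\subsection{Convergence rates for adaptive estimation}

Both the bandwidth $h$ and the stopping index must be selected. We tie them to a single target accuracy $\epsilon\in\mathcal E=\{1,\frac12,\frac14,\dots\}\cap[n^{-1/2},1]$. For each $\epsilon$, run \eqref{eq:it} with the bandwidth
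\[
h=\max\{h_1,(n\epsilon^2)^{-1/d'}\},\qquad h_1=n^{-1/(2d+4+d')},
\]
and stop at
\[
J=\min\Big\{j\ge0:\ \widehat v_j>\min\Big(\epsilon,\frac{\sqrt{\alpha_j}}{\log n}\Big)\Big\},\qquad
\widehat v_j=\Big(\frac{\cN_{A_j}(\alpha_j)+\log n}{n\alpha_j}\Big)^{1/2}.
\]
Denote the result by $\ph^{\,\epsilon}=\ph_J$. With $\widehat\Lambda=222\,m\|K\|_{L^1}(1+\|\widehat f\|_\infty)$ select
\[
\widehat\epsilon=\min\big\{\epsilon\in\mathcal E:\ \|\ph^{\,\epsilon}-\ph^{\,\epsilon'}\|\le2\widehat\Lambda\epsilon'\text{ for all }\epsilon'\in\mathcal E\text{ with }\epsilon'\ge\epsilon\big\}.
\]
The procedure takes $O(\log^2n)$ Newton steps and uses none of $r,\mu,B,\rho$. We have not optimized the numerical constant.

\begin{theorem}\label{thm:ad}
Consider model (I) or (Q), and let $d+2\le r\le\bar r$ and $\frac12<\mu\le m$. There is $\rho_0>0$, independent of $n$, such that for $\rho\le\rho_0$
\[
\sup_{\cP}\Ex\|\ph^{\,\widehat\epsilon}-\pd\|^2=O\Big(n^{-\frac{2\mu}{2\mu+1+p}}+n^{-\frac{2r}{2r+d'}}\Big).
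\]
\end{theorem}

\section*{References}
\begin{small}
\begin{description}\setlength{\itemsep}{0pt}
\item Bakushinskii, A. B. (1992). The problem of the convergence of the iteratively regularized Gauss-Newton method. \emph{Comput. Math. Math. Phys.} 32.
\item Bakushinsky, A. B. and Kokurin, M. Yu. (2004). \emph{Iterative Methods for Approximate Solution of Inverse Problems}. Springer.
\item Bauer, F., Hohage, T. and Munk, A. (2009). Iteratively regularized Gauss-Newton method for nonlinear inverse problems with random noise. \emph{SIAM J. Numer. Anal.} 47.
\item Blanchard, G., Math\'e, P. and M\"ucke, N. (2019). Lepskii principle in supervised learning. Preprint.
\item Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris} 334.
\item Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7.
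\item Centorrino, S., F\`eve, F. and Florens, J.-P. (2019). Nonparametric instrumental regressions with (potentially discrete) instruments independent of the error term. arXiv:1905.07812.
\item Chen, X., Christensen, T. and Kankanala, S. (2025). Adaptive estimation and uniform confidence bands for nonparametric structural functions and elasticities. \emph{Rev. Econ. Stud.} 92.
\item Chen, X. and Pouzo, D. (2012). Estimation of nonparametric conditional moment models with possibly nonsmooth generalized residuals. \emph{Econometrica} 80.
\item Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. \emph{Econometric Theory} 27.
\item Dunker, F. (2021). Adaptive estimation for some nonparametric instrumental variable models with full independence. \emph{Electron. J. Stat.} 15. Statements and numbering are quoted from arXiv:1511.03977.
\item Dunker, F., Florens, J.-P., Hohage, T., Johannes, J. and Mammen, E. (2014). Iterative estimation of solutions to noisy nonlinear operator equations in nonparametric instrumental regression. \emph{J. Econometrics} 178.
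\item Hall, P. and Horowitz, J. L. (2005). Nonparametric methods for inference in the presence of instrumental variables. \emph{Ann. Statist.} 33.
\item Horowitz, J. L. and Lee, S. (2007). Nonparametric instrumental variables estimation of a quantile regression model. \emph{Econometrica} 75.
\item Lepski\u\i, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35.
\item Plato, R. and Vainikko, G. (1990). On the regularization of projection methods for solving ill-posed problems. \emph{Numer. Math.} 57.
\item Rastogi, A., Blanchard, G. and Math\'e, P. (2020). Convergence analysis of Tikhonov regularization for non-linear statistical inverse problems. \emph{Electron. J. Stat.} 14.
\item Tan, J. and Syrgkanis, V. (2026). Adaptive estimation and inference in conditional moment models via the discrepancy principle. arXiv:2603.01337.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
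\end{description}
\end{small}

\appendix
\section{Appendix}

In the upper bounds for the IV models, constants $C$ and thresholds for $n$ may depend on $d,\tau,K,m,q,r,\mu,B$. They do not depend on the element of $\cP$, on $h$, or on $\rho$ once $\rho$ is small enough for Lemma \ref{lem:dim}.

\subsection{Nonlinearity restriction and effective dimension}

Write $|g|_l=\max_{i\le l}\|\partial_y^ig\|_\infty$.

\begin{lemma}\label{lem:ury}
Let $g\in C^2(\R^d)$ be supported in $[-\frac32,\frac32]^d$. Then $F_g$ is Fr\'echet differentiable on $\X$, with $F_g'[\varphi]\psi=\int\partial_t\Gamma_g(\varphi(x),x)\psi(x)\,dx$. For a constant $C_d$ depending only on $d$,
\begin{gather*}
\|F_g(\varphi)\|\le2\|g\|_{L^2},\qquad\|F_g'[\varphi]\|_{HS}\le C_d|g|_1,\\
\|F_g'[\varphi]-F_g'[\psi]\|_{HS}\le C_d|g|_2\|\varphi-\psi\|,\\
\|(F_g'[\varphi]-F_g'[\psi])^*v\|\le\sup_{t,x}|\langle\partial_t^2\Gamma_g(t,x),v\rangle|\;\|\varphi-\psi\| .
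\end{gather*}
\end{lemma}

\begin{proof}
The first bound is the Cauchy-Schwarz inequality. In both models $\|\partial_t^l\Gamma_g(t,x)\|\le C_d|g|_l$ for $l\le2$. Taylor's formula in $t$ gives
\[
\|F_g(\varphi+\psi)-F_g(\varphi)-F_g'[\varphi]\psi\|\le\tfrac12C_d|g|_2\|\psi\|^2 .
\]
Moreover, $\|F_g'[\varphi]\|_{HS}^2=\int\|\partial_t\Gamma_g(\varphi(x),x)\|^2dx$ and $(F_g'[\varphi]^*v)(x)=\langle\partial_t\Gamma_g(\varphi(x),x),v\rangle$. The remaining bounds follow from these formulas and the mean value theorem in $t$.
\end{proof}

In the IV models we take $L=1+C_d(1+\sup_{\cP}|k|_2)$. Then Assumption \ref{ass} holds with $R=1$ if $L^{2m}\rho\le1$.

\begin{lemma}\label{lem:dim}
For small $\rho$, all elements of $\cP$ satisfy $\|\pd\|_{C^s}\le C$ and $\cN_T(\alpha)\le C\alpha^{-p}$ for $0<\alpha\le1$.
\end{lemma}

\begin{proof}
Since $\mu\ge\frac12$, we have $\varphi_0-\pd=T^*v$ with $\|v\|\le C\rho$. Put $G(t,x)=\langle\partial_t\Gamma_k(t,x),v\rangle$. Then $\|G\|_{C^s}\le C\rho\le\frac12$, and for almost all $x$ the number $\pd(x)$ is the unique solution $t$ of $t+G(t,x)=\varphi_0(x)$. The implicit function theorem gives the first claim.

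Hence the integral kernel of $T$ is bounded in $C^s$ and supported in a fixed box. Among its input and output variables choose the group of dimension $d_*$. Replace the kernel by its piecewise Taylor polynomials of degree $s-1$ in these variables, on a grid of mesh $1/M$. This gives an operator of rank at most $CM^{d_*}$ within Hilbert-Schmidt distance $CM^{-s}$ of $T$. So the squared singular values of $T$ with index above $CM^{d_*}$ sum to at most $CM^{-2s}$, and
\[
\cN_T(\alpha)\le CM^{d_*}+CM^{-2s}/\alpha .
\]
Take $M=\lceil\alpha^{-1/(2s+d_*)}\rceil$.
\end{proof}

We also record two elementary comparisons. If $\|A-T\|\le\sqrt\alpha$, then $T^*T+\alpha\le3(A^*A+\alpha)$, and therefore
\begin{equation}\label{eq:cmp}
(A^*A+\alpha)^{-1}\le3(T^*T+\alpha)^{-1}.
\end{equation}
If even $\|A-T\|_{HS}\le\sqrt\alpha$, it follows that
\begin{equation}\label{eq:cmpN}
\cN_A(\alpha)\le3\|A(T^*T+\alpha)^{-1/2}\|_{HS}^2\le6\cN_T(\alpha)+6 .
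\end{equation}
The same holds with $A$ and $T$ interchanged.

\subsection{Concentration inequalities}

\begin{lemma}\label{lem:bous}
Let $V,V_1,\dots,V_n$ be i.i.d.\ in a separable Hilbert space, with $\|V\|\le b$ and $\Ex\langle V,a\rangle^2\le w^2\|a\|^2$ for all $a$. With probability at least $1-e^{-t}$,
\[
\Big\|\frac1n\sum_iV_i-\Ex V\Big\|\le2\sqrt{\frac{\Ex\|V\|^2}{n}}+w\sqrt{\frac{2t}n}+\frac{3bt}n .
\]
\end{lemma}

\begin{proof}
The variable $S=\|\sum_i(V_i-\Ex V)\|$ is the supremum of an empirical process over countably many centered functions, which are bounded by $2b$ and have variance at most $w^2$. For such a supremum, Bousquet (2002, Theorem 2.3) gives
\[
S\le\Ex S+\sqrt{2t(nw^2+4b\,\Ex S)}+2bt/3
\]
with probability at least $1-e^{-t}$. Now use $\sqrt{8bt\,\Ex S}\le\Ex S+2bt$ and $(\Ex S)^2\le n\Ex\|V\|^2$.
\end{proof}

Put
\[
a_n=\frac{(\log n)^{3/2}}{\sqrt n},\qquad v(\alpha)=\Big(\frac{\cN_T(\alpha)+\log n}{n\alpha}\Big)^{1/2}.
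\]

\begin{lemma}\label{lem:good}
Let $d+2\le r\le\bar r$, $\frac12<\mu\le m$ and $h_1\le h\le h_*$. For large $n$, with probability at least $1-Cn^{-2}\log n$, the following hold for all $j$ with $\alpha_j\ge qa_n$.
\begin{enumerate}
\item[(i)] $\|\widehat f-f\|_\infty\le1$, and $\|\Ah[\varphi]-T\|_{HS}\le\frac12\sqrt{\alpha_j}+L\|\varphi-\pd\|$ for all $\varphi$.
\item[(ii)] $\vartheta\le C\big((nh^{d'})^{-1/2}+n^{-\mu/(2\mu+1)}\big)$.
\item[(iii)] $\Phi(\alpha_j)\le12\|K\|_{L^1}\|f\|_\infty\,v(\alpha_j)$.
\item[(iv)] If $v(\alpha_j)\le3\sqrt{\alpha_j}/\log n$, then $\Omega(\alpha_j)$ occurs.
\end{enumerate}
\end{lemma}

\begin{proof}
Each of $\widehat k$ and $\widetilde k$ is a kernel density estimator, or a difference of two, based on $n$ i.i.d.\ points. The underlying densities $f$ and $f_{YX}f_Z$ are bounded by $\|f\|_\infty^2$, since $\|f\|_\infty\ge1$, and they are bounded in $C^r$. We treat the two estimators separately and write $W=(Y,X,Z)$ for a point with either density.

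\emph{Part 1: uniform bounds.} Let $b\in\{h_0,h\}$ and $l\le2$. The variable $\partial_y^lK_b(w-W)$ is bounded by $Cb^{-d-l}$ and has variance at most $Cb^{-d-2l}$. Its Lipschitz constant in $w$ is polynomial in $n$, and $nb^d\ge\sqrt n$. Bernstein's inequality on a grid of polynomial size therefore bounds the stochastic error by $C(\log n/(nb^{d+2l}))^{1/2}$, uniformly in $w$, with probability $1-Cn^{-2}$. The bias is at most $Cb^{r-l}$. This is of no larger order, because $b\le h_*$ implies $b^{2r}\le(nb^{d'})^{-1}$.

Since $b\ge h_0$, these bounds tend to zero. Thus $\|\widehat f-f\|_\infty$, $|\widehat k-k|_2$ and $|\widetilde k-k|_2$ are at most one. Lemma \ref{lem:ury} gives \eqref{eq:Oa}, even in Hilbert-Schmidt norm, and
\begin{equation}\label{eq:HS}
\|\Delta\|_{HS}^2\le\frac{C\log n}{nh^{d+2}}\le\frac{C\log n}{\sqrt n},\qquad\|\Fh'[\pd]-T\|^2\le\frac{C\log n}{\sqrt n}.
\end{equation}
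The right hand sides are $o(a_n)$. This proves (i) and the first part of \eqref{eq:Oc}.

\emph{Part 2: the derivative.} The operator $T^*F_g'[\pd]$ has the kernel
\[
(x',x)\mapsto\big\langle\partial_t\Gamma_k(\pd(x'),x'),\,\partial_t\Gamma_g(\pd(x),x)\big\rangle .
\]
In (Q) its modulus is at most $C\int|g(\pd(x),x,z)|\,dz$. In (I) an integration by parts in $u$ moves the derivative from $g$ to $k$, so the modulus is at most $C\iint|g(y,x,z)|\,dy\,dz$. Taking $g=K_h*k-k$ shows that $\|\Ex\,T^*\Delta\|_{HS}\le Ch^r$.

Let $V$ be the kernel obtained for $g=K_h(\cdot-W)$. Then $|V|\le Ch^{-d'}$, and $V(x',x)=0$ unless $|x-X|_\infty\le h$. In (Q) it also vanishes unless $|\pd(x)-Y|\le h$. So in both models $V(x',x)\ne0$ with probability at most $Ch^{d'}$, and
\[
\Ex|V(x',x)V(\tilde x',\tilde x)|\le Ch^{-d'}\,1\{|x-\tilde x|_\infty\le2h\}.
\]
It follows that $\Ex\|V\|_{L^2}^2\le Ch^{-d'}$ and $\Ex\langle V,a\rangle^2\le Ch^{d_X-d'}\|a\|^2$. Lemma \ref{lem:bous} with $t=2\log n$ yields
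\begin{equation}\label{eq:TD}
\|T^*\Delta\|\le C\Big(h^r+\frac{1+\sqrt{h^{d_X}\log n}}{\sqrt{nh^{d'}}}+\frac{\log n}{nh^{d'}}\Big)\le\frac C{\sqrt{nh^{d'}}}.
\end{equation}
By \eqref{eq:HS} and $h\le h_*$, the last bound also holds for $\|\Delta\|^2$. This proves (ii) for $\mu\ge1$.

For $\mu<1$ put $\theta=2\mu-1$ and $\beta=d'/(2d+4+d')\in(0,\frac13)$. Since $h\ge h_1$, \eqref{eq:HS} and \eqref{eq:TD} give $\|\Delta\|^2\le Cn^{-(1+\beta)/2}\log n$ and $\|T^*\Delta\|^2\le Cn^{-(1-\beta)}$. By the interpolation inequality,
\[
\|(TT^*)^{\theta/2}\Delta\|^2\le\|\Delta\|^{2-2\theta}\|T^*\Delta\|^{2\theta}\le Cn^{-\gamma(\beta)}\log n,
\]
where $\gamma(\beta)=(1-\theta)(1+\beta)/2+\theta(1-\beta)$. The function $\gamma$ is affine, with $\gamma(0)=\mu$ and $\gamma(\frac13)=\frac23$. Both values exceed $2\mu/(2\mu+1)$, so (ii) follows.

\emph{Part 3: the residual.} Let $S$ be a fixed Hilbert-Schmidt operator from $\Y$ to a Hilbert space. Put $\mathcal Ig=F_g(\pd)$, so that $\|\mathcal I\|\le2$ on $L^2([-\frac32,\frac32]^d)$, and let $V=S\mathcal I K_{h_0}(\cdot-W)$. Then $\langle V,a\rangle=\int K_{h_0}(w-W)(\mathcal I^*S^*a)(w)\,dw$. Young's inequality gives
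\[
\Ex\langle V,a\rangle^2\le4\|f\|_\infty^2\|K\|_{L^1}^2\|S^*a\|^2 .
\]
Summing over an orthonormal basis gives the same bound for $\Ex\|V\|^2$ with $\|S\|_{HS}$ in place of $\|S^*a\|$. Further, $\|V\|\le C\|S\|h_0^{-d/2}\le C\|S\|n^{1/4}$. Since $\mathcal Ik=0$, we have $\|\Ex\xi\|\le Ch_0^r\le Cn^{-1/2}$. By Lemma \ref{lem:bous}, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:S}
\sqrt n\,\|S\xi\|\le4\|K\|_{L^1}\|f\|_\infty\big(2\|S\|_{HS}+\sqrt{2t}\,\|S\|\big)+C\|S\|(1+tn^{-1/4}).
\end{equation}
By conditioning, $S$ may depend on the second half of the sample.

Take $t=2\log n$ and $S=(T^*T+\alpha_j)^{-1/2}T^*$ for each of the $O(\log n)$ indices $j$. Then $\|S\|\le1$ and $\|S\|_{HS}^2=\cN_T(\alpha_j)$. So the first term of $\Phi(\alpha_j)$ is at most $(8\sqrt2\|K\|_{L^1}\|f\|_\infty+o(1))\,v(\alpha_j)$. The choice $S=\Delta^*$ bounds the second term by $C\|\Delta\|_{HS}\,\alpha_j^{-1/2}v(\alpha_j)=o(1)\,v(\alpha_j)$. Since $8\sqrt2<12$, this proves (iii).

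\emph{Part 4: the second derivative.} Consider the function $(t',x)\mapsto\langle\partial_t^2\Gamma_{\widetilde k}(t',x),\xi\rangle$. It vanishes for $|t'|>3+\|\pd\|_\infty$, and its Lipschitz constant is polynomial in $n$. On a grid of polynomial size apply \eqref{eq:S} to the functionals $S=\langle\partial_t^2\Gamma_{\widetilde k}(t',x),\cdot\rangle$, which have norm at most $L$, with $t=C\log n$. With probability $1-Cn^{-2}$ the supremum of the function is at most $C\sqrt{\log n/n}=o(a_n)$. Lemma \ref{lem:ury} now gives \eqref{eq:Ob}. Under the hypothesis of (iv), the second part of \eqref{eq:Oc} follows from (iii).
\end{proof}

\subsection{Error analysis}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We work on $\Omega(\alpha_j)$ and write $e_i=\ph_i-\pd$. For $i\le j$, \eqref{eq:Oc} gives $\vartheta\le L\|\Delta\|+\|\Delta\|^2\le L\sqrt{\alpha_i}$. Hence
\begin{equation}\label{eq:Psi}
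\Psi(\alpha_i)\le3L^{2m+1}c_0\sqrt{\alpha_i},\qquad\Psi(\alpha_i)\le q^{-m}\Psi(\alpha_{i+1}),
\end{equation}
where the second inequality uses $\mu\le m$ and the monotonicity of $\Phi$. Suppose that $i\le j$, that no iterate has left $\mathcal B$ so far, and that
\begin{equation}\label{eq:ind}
\|e_i\|\le6mq^{-m}\Psi(\alpha_i).
\end{equation}
This is true for $i=0$, since $\|e_0\|\le L^{2m}\rho$. Write $\alpha=\alpha_i$, $A=A_i$, $D=A-T$ and $c_1=18mq^{-m}L^{2m+2}c_0$. For small $c_0$,
\[
\|D-\Delta\|\le L\|e_i\|\le c_1\sqrt\alpha\le1,\qquad\|D\|\le\sqrt\alpha .
\]

\emph{Error decomposition.} Put $Q_A=\alpha(A^*A+\alpha)^{-1}$. Since $1-\lambda g_\alpha(\lambda)=(\alpha/(\lambda+\alpha))^m$, the step \eqref{eq:it} gives
\[
e_{i+1}=Q_A^me_0-g_\alpha(A^*A)A^*\xi-g_\alpha(A^*A)A^*\big(\Fh(\ph_i)-\xi-Ae_i\big).
\]
We will use $0\le g_\alpha(\lambda)\le m/(\lambda+\alpha)$.

\emph{Approximation error and derivative noise.} We have $A^*A-T^*T=D^*T+A^*D$. The resolvent identity yields
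\[
Q_A^m-Q_T^m=-\sum_{l=0}^{m-1}Q_A^{l+1}(D^*T+A^*D)(T^*T+\alpha)^{-1}Q_T^{m-1-l}.
\]
Also $\|Q_T^me_0\|\le\rho\alpha^\mu$. With $\Theta=(T^*T+\alpha)^{-1}(T^*T)^\mu$ we get
\[
\|Q_A^me_0\|\le\rho\alpha^\mu+m\rho\big(\|D^*T\Theta\|+\|Q_AA^*D\Theta\|\big).
\]
By the polar decomposition, $T\Theta=(TT^*)^{\nu-1/2}\Theta_1$ with $\|\Theta_1\|\le L^{2(\mu-\nu)}\le L^{2m-2}$. Therefore
\[
\|D^*T\Theta\|\le L^{2m-2}(\vartheta+L^2\|e_i\|).
\]
If $\mu\le1$, then $\|\Theta\|\le\alpha^{\mu-1}$ and $\|Q_AA^*\|\le\sqrt\alpha$, so $\|Q_AA^*D\Theta\|\le\alpha^\mu$. If $\mu>1$, then $\|\Theta\|\le L^{2m-2}$ and
\[
\|A^*D\|\le\|T^*D\|+\|D\|^2\le2\vartheta+3L^2\|e_i\| .
\]
In both cases
\[
\|Q_A^me_0\|\le3mL^{2m}\rho(\alpha^\mu+\vartheta)+4mL^{2m}c_0\|e_i\| .
\]

\emph{Propagated noise error.} Split $A^*\xi=T^*\xi+\Delta^*\xi+(D-\Delta)^*\xi$. Apply \eqref{eq:cmp} to the first summand and \eqref{eq:Ob} to the third. This gives
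\begin{align*}
\|g_\alpha(A^*A)A^*\xi\|&\le\frac{\sqrt3\,m}{\sqrt\alpha}\|(T^*T+\alpha)^{-1/2}T^*\xi\|+\frac m\alpha\|\Delta^*\xi\|+mc_0\|e_i\|\\
&\le2m\Phi(\alpha)+mc_0\|e_i\| .
\end{align*}

\emph{Nonlinearity error.} By \eqref{eq:Oa} and \eqref{eq:Oc},
\[
\|\Fh(\ph_i)-\xi-Ae_i\|\le\tfrac L2\|e_i\|^2+\|\Fh'[\pd]-A\|\,\|e_i\|\le(c_0+2c_1)\sqrt\alpha\,\|e_i\| .
\]
Since $\|g_\alpha(A^*A)A^*\|\le m/\sqrt\alpha$, the last term of the decomposition is at most $m(c_0+2c_1)\|e_i\|$.

\emph{Conclusion.} For small $c_0$ the coefficients of $\|e_i\|$ add up to at most $q^m/2$. With \eqref{eq:ind} we obtain
\[
\|e_{i+1}\|\le3m\Psi(\alpha_i)+\tfrac12q^m\|e_i\|\le6m\Psi(\alpha_i).
\]
By \eqref{eq:Psi}, for small $c_0$ this is at most $\min\{R,\sqrt{\alpha_{i+1}}/(2L)\}$. So the new iterate lies in $\mathcal B$, and \eqref{eq:ind} holds for $i+1$. The case $i=j$ is \eqref{eq:main}. Outside $\Omega(\alpha_j)$ the error is at most $3R$ by construction.
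\end{proof}

\subsection{Convergence rates with a priori parameter choice}

\begin{proof}[Proof of Corollary \ref{cor:strong}]
Let $\alpha=\alpha_j$. If $\|\Delta\|\le\sqrt\alpha$, then $\Phi(\alpha)\le2\|\xi\|/\sqrt\alpha$ and $\vartheta\le2L\|\Delta\|$. In particular, $\Omega(\alpha)$ occurs if $2\|\Delta\|\le c_0\sqrt\alpha$ and $2L\|\xi\|\le c_0\alpha$. Markov's inequality gives $\Prob(\Omega(\alpha)^c)=O(\alpha^{\ell(\mu-1/2)})=O(\alpha^{2\mu})$. Since $\ell\ge2$, Theorem \ref{thm:main} bounds the MISE by $O(\alpha^{2\mu}+\eta_n^2+\delta_n^2/\alpha)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iv}]
By Lemma \ref{lem:dim}, the monotonicity of $v$ and $\mu>\frac12$, there is $C_*\ge1$ such that for large $n$
\begin{equation}\label{eq:v}
3v(\alpha)\le C_*\alpha_*^\mu\le\frac{\sqrt\alpha}{\log n}\qquad\text{for all }\alpha\ge\alpha_* .
\end{equation}
Also $\alpha_*\ge a_n$. So on the event of Lemma \ref{lem:good}, $\Omega(\alpha_j)$ occurs and $\Psi(\alpha_j)^2\le C\cR_n$, and \eqref{eq:main} applies. The complement has probability $O(1/n)$, and there the error is at most $3$.
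\end{proof}

\subsection{Lower bound}

The main difficulty is that $T$ depends on the solution and on the density. Each alternative must satisfy \eqref{eq:op} and \eqref{eq:sc} exactly, with its own operator.

\begin{proof}[Proof of Theorem \ref{thm:low}]
We use the following consequence of Lemma 2.9 and Theorem 2.5 in Tsybakov (2009). Let $N\ge8$, and let $(f_\theta,\varphi_\theta)\in\cP^{id}$ for $\theta\in\{\pm1\}^N$. Suppose that $\|\varphi_\theta-\varphi_{\theta'}\|\ge\delta'$ whenever $\theta$ and $\theta'$ differ in at least $N/8$ places. Suppose also that all Kullback-Leibler divergences satisfy
\begin{equation}\label{eq:fano}
4n\,\mathrm{KL}(f_\theta,f_{\theta'})\le N/200 .
\end{equation}
Then the minimax MISE is at least a universal positive multiple of $\delta'^2$.

Below, $m=\lceil\mu\rceil$, $N$ is a power of two, and $c>0$ is a small constant independent of $N$. Constants $C$ depend on neither $c$ nor $N$. A number $\varepsilon>0$ is chosen last, as small as needed for the given $N$.

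\emph{Part 1: building blocks.} Let $f_0=\pi_Y(y)\pi_X(x)\pi_Z(z)$ be a product of $C^\infty$ densities. Each factor is positive exactly on the open cube with sides $(-\frac12,\frac12)$ and is constant on the cube with sides $[-\frac25,\frac25]$. In (Q) we also require $\int_{-\infty}^0\pi_Y=\tau$. Put $B_0=\|f_0\|_{C^r}+1$. All our densities will satisfy
\begin{equation}\label{eq:adm}
|f_\theta-f_0|\le f_0/2,\qquad\|f_\theta-f_0\|_{C^r}\le1 .
\end{equation}
In particular, $\mathrm{KL}(f_\theta,f_{\theta'})\le2\int(f_\theta-f_{\theta'})^2/f_0$.

In any dimension $\ell$ write $\mathcal C=(-\frac18,\frac18)^\ell$ and $\cO=(\frac14,\frac13)^\ell$. For $M\ge N^{1/\ell}$ divide $\mathcal C$ into $\lceil M\rceil^\ell$ equal cubes, and assign $\lfloor\lceil M\rceil^\ell/N\rfloor$ of them to each index $i\le N$. Place in each assigned cube a rescaled copy of one fixed smooth bump whose integral in the last coordinate vanishes. After normalization we obtain $N$ orthonormal functions with disjoint supports. Their derivatives of order $l\le r+1$ are bounded by $C\sqrt NM^l$. Their derivatives in the first coordinate have a common $L^2$ norm of order $M$. Let $(b_l)$ be such a family in $x$. Let $(a_i)$ be such a family in $(u,z)$ for model (I), and in $z$ for model (Q).

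We use two families of kernels $k_0$ and functions $v_\theta$. In each case $S$ denotes the integral operator from $\X$ to $\Y$ with kernel $\partial_uk_0$ in (I) and $k_0$ in (Q).

\emph{Family 1.} Let $M=N^{1/d_*}$, and let $H$ be an $N\times N$ Hadamard matrix, so that $H_{il}=\pm1$ and $H/\sqrt N$ is orthogonal. Put
\[
k_0=cM^{-r}N^{-1}\sum_{i,l}H_{il}\,a_ib_l .
\]
At most one summand is nonzero at any point, so the derivatives of $k_0$ of order $l$ are bounded by $CcM^{l-r}$. Moreover, $S^*S$ is $\sigma^2$ times the projection onto the span of the $b_l$, where
\[
\sigma\asymp cM^{-s}N^{-1/2}=cN^{-1/(2p)} .
\]
Put $\delta=c\sigma^{2\mu}\le c\sigma$ and $v_\theta=\delta N^{-1/2}\sum_l\theta_lb_l$.

\emph{Family 2.} Let $M=N^{1/d_X}$. Fix a smooth $b(x)$ supported in $\cO$, with mean zero and norm one. Let $a$ be the single function $a_1$ obtained for $N=M=1$. Put
\[
b_\theta=b+M^{-r}N^{-1/2}\sum_l\theta_lb_l,\qquad k_0=c\,a\,b_\theta .
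\]
Then $\|b_\theta\|_{C^r}\le C$. The operator $S$ has rank one, and its norm $\sigma\asymp c$ does not depend on $\theta$. Put $v_\theta=c\sigma^{2\mu}b_\theta$.

In both families $S^*Sv_\theta=\sigma^2v_\theta$ and $\|v_\theta\|\le2c\sigma^{2\mu}$. We will construct $f_\theta$ and a solution $\varphi=\varphi_\theta$ such that $T=F'[\varphi]$ satisfies
\begin{equation}\label{eq:fix}
\varphi=(\sigma^{-2}T^*T)^mv_\theta .
\end{equation}
In addition, $\|T\|\le2\sigma$ will hold on a closed subspace that contains $v_\theta$ and is invariant under $T^*T$. Then \eqref{eq:sc} holds with $\|\omega\|\le4^m\sigma^{-2\mu}\|v_\theta\|\le\rho$ for small $c$.

To obtain identification we add a small multiple of
\[
k_1(x,z)=\sum_{l\ge1}\lambda_l\beta_l(x)\gamma_l(z).
\]
The $\gamma_l$ are smooth, orthonormal, of mean zero and supported in $\cO$. The $\beta_l$ are smooth with compact support in the open cube. They form a dense subset of the orthogonal complement of $1$ in (I), and of $\pi_X$ in (Q). The $\lambda_l>0$ are so small that the series converges in $C^\infty$ and $|k_1|\le\pi_X\pi_Z$.

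\emph{Part 2: model (I).} Suppose that $\kappa(u,x,z)$ integrates to zero in $x$ and also in $z$. Suppose further that
\[
f_\theta(y,x,z)=f_0(y,x,z)+\kappa(y-\varphi(x),x,z)
\]
satisfies \eqref{eq:adm}. Then $f_\theta$ has the same $(Y,X)$ and $Z$ marginals as $f_0$. Hence $k=f_\theta-f_0$, $F(\varphi)=0$, and $F'[\varphi]$ has the kernel $\partial_u\kappa$.

Fix a nonzero smooth $a_0(u)$ supported in $\mathcal C$. We will have $\kappa=\varepsilon a_0k_1$ for $z\in\cO$, and this implies identification. Indeed, let $F(\varphi+\psi)=0$. Testing with $\gamma_l$ gives $\int a_0(u+\psi(x))\beta_l(x)\,dx=0$ for all $u$ and $l$. So outside a null set, $a_0(u+\psi(x))$ does not depend on $x$ for any rational $u$. Since $a_0$ has no period, $\psi$ is constant.

For Family 2 take $\kappa=k_0+\varepsilon a_0k_1$, let $T$ have the kernel $\partial_u\kappa$, and define $\varphi$ by \eqref{eq:fix}. As $\varepsilon\to0$, we have $T\to S$ and $\varphi\to v_\theta$ in $C^r$. Thus \eqref{eq:adm} holds for small $c$ and $\varepsilon$. Also $|f_\theta-f_{\theta'}|\le CM^{-r}f_0$, so that $\mathrm{KL}\le CM^{-2r}$.

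For Family 1 we leave $k_0$ unshifted in the density and remove the resulting defect on a separate set. Fix a smooth $w(x)$ supported in $\cO$ with $\int w=1$. For $\varphi\in\X$ put
\[
\Xi_\varphi=F_{k_0}(\varphi),\qquad
\kappa_\varphi(u,x,z)=k_0(u+\varphi(x),x,z)-w(x)\Xi_\varphi(u,z)+\varepsilon a_0(u)k_1(x,z).
\]
Then $\kappa_\varphi$ integrates to zero in $x$ and in $z$. We have $\Xi_0=0$ and $F_{k_0}'[0]=S$, so Lemma \ref{lem:ury} gives $\|\Xi_\varphi\|\le\sigma\|\varphi\|+C\|\varphi\|^2$. Let $T_\varphi$ have the kernel $\partial_u\kappa_\varphi$. Since $|k_0|_2\le C$,
\[
\|T_\varphi-T_\psi\|\le C\|\varphi-\psi\|,\qquad\|T_\varphi-S\|\le C(\|\varphi\|+\varepsilon).
\]
Let $\varepsilon\le\sigma\delta$, and consider the map $\varphi\mapsto(\sigma^{-2}T_\varphi^*T_\varphi)^mv_\theta$ on the ball $\|\varphi\|\le2\delta$. There $\|T_\varphi-S\|\le Cc\sigma\le\sigma$. Telescoping the $m$th power shows that the map takes values within $Cc\delta$ of $v_\theta$ and has Lipschitz constant $C\delta/\sigma\le Cc$. For small $c$ it therefore has a fixed point $\varphi$, and $\|\varphi-v_\theta\|\le\delta/8$. With $\kappa=\kappa_\varphi$ this is \eqref{eq:fix}.

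It remains to check \eqref{eq:adm}. By \eqref{eq:fix}, $\varphi=T_\varphi^*\chi$ with $\|\chi\|\le C\delta/\sigma\le Cc$. Written out,
\[
\varphi(x)=G(\varphi(x),x)-\langle\partial_u\Xi_\varphi,\chi\rangle\,w(x)+\varepsilon\langle a_0'\,k_1(x,\cdot),\chi\rangle ,
\]
where $G(t,x)=\langle\partial_t\Gamma_{k_0}(t,x),\chi\rangle$ and $|G|+|\partial_tG|\le Cc$. Hence $\|\varphi\|_\infty\le\frac18$. By the implicit function theorem $\varphi$ is smooth, and for fixed $N$ its $C^r$ norm is bounded uniformly in $\varepsilon$. For $x\in\cO$ we have $G=0$, so there the $C^r$ norm of $\varphi$ is at most $C$. Now
\[
f_\theta-f_0=k_0(y,x,z)-w(x)\,\Xi_\varphi(y-\varphi(x),z)+\varepsilon a_0(y-\varphi(x))k_1(x,z).
\]
All terms vanish for $|y|>\frac38$, and $\|\Xi_\varphi\|_{C^r}\le\|k_0\|_{C^r}\le Cc$. This gives \eqref{eq:adm} for small $c$ and $\varepsilon$. The first term does not depend on $\theta$, and $\|\Xi_\varphi\|\le C\sigma\delta$. Therefore $\mathrm{KL}\le C\sigma^2\delta^2$.

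\emph{Part 3: model (Q).} Let $\zeta$ be smooth, supported in $(-\frac14,\frac14)$, equal to one on $[-\frac18,\frac18]$, and of integral zero over each half line. Put
\[
g=\begin{cases}\zeta(My)\,k_0(x,z)&\text{for Family 1},\\
c\,a(z)\big[\zeta(y)b(x)+\zeta(My)(b_\theta-b)(x)\big]&\text{for Family 2},\end{cases}
\]
and $\widetilde f=f_0+g+\varepsilon\pi_Yk_1$. Let $T$ have the kernel
\[
\widetilde f(0,x,z)=\pi_Y(0)\pi_X\pi_Z+k_0+\varepsilon\pi_Y(0)k_1 ,
\]
and define $\varphi$ by \eqref{eq:fix}. The last two summands are orthogonal to $\pi_X$ in $x$ and to $\pi_Z$ in $z$. So $\pi_X^\perp$ is invariant under $T^*T$, and on this subspace $T\to S$ as $\varepsilon\to0$. It follows that $\varphi\perp\pi_X$ and that $\varphi\to v_\theta$ uniformly.

We have $|v_\theta|\le Cc$ everywhere and $|v_\theta|\le CcM^{-r}$ on $\mathcal C$. For small $c$ and $\varepsilon$, therefore, $|\varphi|\le(1-\tau)/8$, and $\widetilde f(\cdot,x,z)$ is constant between $0$ and $\varphi(x)$. Since $F_{\widetilde f}(0)=0$, we obtain $\Xi:=F_{\widetilde f}(\varphi)=T\varphi$, and $\int\Xi\,dz=0$. Choose a smooth $w(y,x)\ge0$ supported in $(-\frac13,-\frac14)\times\cO$ with integral $1/(1-\tau)$, and put
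\[
f_\theta=\widetilde f-w(y,x)\,\Xi(z).
\]
Then $F(\varphi)=0$ and $F'[\varphi]=T$. As $\varepsilon\to0$, we have $\Xi\to Sv_\theta$ in $C^{r+1}$, and $\|Sv_\theta\|_{C^{r+1}}\le Cc$. Thus \eqref{eq:adm} holds. Integration of $\zeta(My)$ gains a factor $1/M$, so $\int_{-\infty}^yf_\theta$ is bounded in $C^{r+1}$.

In Family 1 the function $g$ does not depend on $\theta$, and $\mathrm{KL}\le C\sigma^2\delta^2$. In Family 2 the function $Sv_\theta$ does not depend on $\theta$, and $\mathrm{KL}\le CM^{-2r-1}$.

For identification let $F(\psi)=0$. Let $\Pi$ be the distribution function of $\pi_Y$, and put $\eta=\iint(1\{y\le\psi(x)\}-\tau)\,w\,dy\,dx$, so that $|\eta\varphi|\le\frac18$. Integrating $F(\psi)=0$ over $z$ gives $\Pi(\psi)-\tau\perp\pi_X$. Testing with $\gamma_l$ gives $\Pi(\psi)-\tau-\eta\pi_Y(0)\varphi\perp\beta_l$ for all $l$. Hence
\[
\Pi(\psi)=\tau+\eta\pi_Y(0)\varphi=\Pi(\eta\varphi),
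\]
and so $\psi=\eta\varphi$. Then $\psi\ge-\frac18$, which forces $\eta=1$.

\emph{Part 4: choice of $N$.} Let $\theta$ and $\theta'$ differ in at least $N/8$ places. In Family 1, $\|v_\theta-v_{\theta'}\|\ge\delta/\sqrt2$, so $\|\varphi_\theta-\varphi_{\theta'}\|\ge\delta/4$. Also $\mathrm{KL}\le CN^{-(2\mu+1)/p}$. Thus \eqref{eq:fano} holds with some $N\asymp n^{p/(2\mu+1+p)}$, and then $\delta^2\asymp n^{-2\mu/(2\mu+1+p)}$.

In Family 2 the separation is of order $M^{-r}$, and $\mathrm{KL}\le CNM^{-2r-d'}$ in both models. Thus \eqref{eq:fano} holds with some $M\asymp n^{1/(2r+d')}$, and then $M^{-2r}\asymp n^{-2r/(2r+d')}$. The larger of the two bounds is of order $\cR_n$.
\end{proof}

\subsection{Convergence rates for adaptive estimation}

\begin{proof}[Proof of Theorem \ref{thm:ad}]
Let $n$ be large, and let $\epsilon_*$ be the smallest element of $\mathcal E$ that is at least $C_*\sqrt{\cR_n}$, with $C_*$ from \eqref{eq:v}. For $\epsilon\ge\epsilon_*$ the bandwidth satisfies $h_1\le h\le h_*$ and $(nh^{d'})^{-1/2}\le\epsilon$. We work on the event that the conclusions of Lemma \ref{lem:good} hold for all these bandwidths. Its complement has probability $O(1/n)$. Fix $\epsilon\ge\epsilon_*$ in $\mathcal E$.

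For $j<J$ the stopping rule gives $\log n/(n\alpha_j)\le\widehat v_j^2\le\alpha_j/\log^2n$, so $\alpha_j\ge a_n$. Hence Lemma \ref{lem:good} applies to all $j\le J$. We show by induction that
\begin{equation}\label{eq:ad}
L\|e_j\|\le\tfrac12\sqrt{\alpha_j}\qquad\text{and}\qquad\tfrac13v(\alpha_j)\le\widehat v_j\le3v(\alpha_j)\qquad\text{for }j\le J .
\end{equation}
The first inequality implies the others, by Lemma \ref{lem:good}(i) and \eqref{eq:cmpN}. It holds for $j=0$ if $\rho_0$ is small. If \eqref{eq:ad} holds for some $j<J$, then $v(\alpha_j)\le3\sqrt{\alpha_j}/\log n$. So $\Omega(\alpha_j)$ occurs, and \eqref{eq:main} gives the first inequality for $j+1$.

Next, $\alpha_J<\alpha_*$. Otherwise \eqref{eq:ad} and \eqref{eq:v} would give $\widehat v_J\le\min(\epsilon,\sqrt{\alpha_J}/\log n)$, contrary to the definition of $J$. In particular $J\ge1$, and $\alpha_{J-1}^\mu\le q^{-m}\alpha_*^\mu\le q^{-m}\epsilon$. By the stopping rule and \eqref{eq:ad}, $v(\alpha_{J-1})\le3\epsilon$. Lemma \ref{lem:good}(ii) gives $\vartheta\le C\epsilon$. Now \eqref{eq:main} and Lemma \ref{lem:good}(iii) yield
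\[
\|\ph^{\,\epsilon}-\pd\|\le6m\big(L^{2m}\rho\,(q^{-m}+C)+36\|K\|_{L^1}\|f\|_\infty\big)\epsilon .
\]
Choose $\rho_0$ so that the first summand in the bracket is at most one. Since $\|K\|_{L^1}\|f\|_\infty\ge1$ and $\|f\|_\infty\le1+\|\widehat f\|_\infty$, we obtain
\[
\|\ph^{\,\epsilon}-\pd\|\le\widehat\Lambda\epsilon\qquad\text{for all }\epsilon\ge\epsilon_* .
\]
So $\epsilon_*$ satisfies the condition in the definition of $\widehat\epsilon$. Therefore $\widehat\epsilon\le\epsilon_*$, and
\[
\|\ph^{\,\widehat\epsilon}-\pd\|\le\|\ph^{\,\widehat\epsilon}-\ph^{\,\epsilon_*}\|+\|\ph^{\,\epsilon_*}-\pd\|\le3\widehat\Lambda\epsilon_*\le C\sqrt{\cR_n},
\]
where we used $\|\widehat f\|_\infty\le B+1$. On the complementary event the error is at most $3$, which contributes $O(1/n)$ to the MISE.
\end{proof}

\end{document}
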